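# Return Decomposition from Black-Box Gradients: The Price of Temporal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

RUDDER redistributes a delayed reward by a backward analysis of a return predictor. The redistribution is optimal when each step receives the change in expected return that it causes. We ask how many backward passes are needed to approximate this optimum for one episode of length $T$. We assume independent uniform binary inputs and black-box access to a predictor whose values and gradients are exact on all episodes. Error is measured relative to the root mean square gradient norm, in the worst case over predictors.

For every fixed error $\varepsilon<1/2$ and large $T$, the number of passes needed is $(\log T)^{\Theta(1/\varepsilon)}$. For $\varepsilon\le 1/8$, the lower bound persists after $T^{1/(64\varepsilon^2)}$ training passes made before the episode is seen. The value $1/2$ is a sharp threshold. Any larger error is reached with a constant number of passes, while any smaller error requires $\Omega(\log^2T)$, even for quadratic predictors. The upper bounds come from a new method that resamples the episode on dyadic time scales. The lower bounds combine the discrete Hilbert transform with the approximate degree of the AND function.

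## 1 Introduction

Arjona-Medina et al. [1] proposed RUDDER for learning from delayed rewards. A network predicts the return of an episode, and a contribution analysis divides the prediction among the time steps. The strongest guarantees require an *optimal* decomposition, whose partial sums are the $Q$-values. For Atari games, the version of [1] considered here uses integrated gradients [2]. This is attractive because one backward pass supplies a number for every time step, whereas rollouts estimate the $Q$-values one prefix at a time. It is left open how close such an analysis can come to the optimum, and at what cost.

Contribution analysis has a large literature. On multilinear models, integrated gradients yields Shapley values [3]. The optimal decomposition is instead the asymmetric Shapley value [4] for the temporal order. Recent work brings causal structure into integrated gradients [5], and redistributes reward by Shapley values computed from a number of simulations linear in $T$ [6]. Known negative results concern what attributions reveal about a model [7] and the cost of exact Shapley values [8]. To our knowledge, neither a polylogarithmic upper bound nor a lower bound growing with $T$ was known for computing the optimal decomposition from gradients.

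For quadratic returns, a backward pass is a matrix-vector product. That query model has been studied for many problems [9], including diagonal estimation [10] and hierarchical approximation [11]. Our quadratic lower bound uses the Hilbert matrix, the classical witness that triangular truncation has logarithmic norm [12]. For higher orders we compose this witness with a dual polynomial, an idea from communication complexity [13, 14]. Our method pairs polynomial approximation with unbiased Poisson estimators, as is done in entropy estimation [15].

We show that the difficulty lies in deciding which of several interacting inputs came *last*. Informally, each comparison of two time indices costs a factor $\log^2T$. Interactions among about $1/\varepsilon^2$ inputs matter at accuracy $\varepsilon$, and finding the last of them takes a polynomial of degree about $1/\varepsilon$ in the comparisons. With exact gradients, backward analysis is therefore exponentially cheaper than forward evaluation at every fixed accuracy. However, no fixed power of $\log T$ suffices for all accuracies.

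## 2 Lower Bounds for Backward Analysis

RUDDER's theory assumes that an episode is coded by independent components [1, Eq. (A134)]. We take the simplest such case. An episode $x$ is uniform on $\{-1,1\}^T$ and receives the return $f(x)$ at its end. This is a Markov decision process with two actions and the uniform policy, whose state is the action history.

We identify $f$ with its multilinear polynomial $f=\sum_S f_S$, where $f_S(x)=\hat f_S\,x^S$ and $x^S=\prod_{j\in S}x_j$. We write $\|f_S\|^2=\mathrm E f_S^2$. Apart from the constant $\mathrm Ef$, the optimal decomposition of [1] is

$$
d_t(x)=\mathrm E[f\mid x_1,\dots,x_t]-\mathrm E[f\mid x_1,\dots,x_{t-1}]=\sum_{S:\ \max S=t}f_S(x). \tag{1}
$$

Let $D_tf=f-\mathrm E_{x_t}f=\sum_{S\ni t}f_S$. On episodes, $D_tf=x_t\,\partial_tf$. The *sensitivity* of $f$ is

$$
I(f)=\mathrm E|\nabla f(x)|^2=\sum_t\mathrm E(D_tf)^2=\sum_S|S|\,\|f_S\|^2 . \tag{2}
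$$

**Backward Passes.** A *perfect predictor* for $f$ is a smooth function $g:\mathbb R^T\to\mathbb R$ with $g=f$ and $\nabla g=\nabla f$ on $\{-1,1\}^T$. Its gradient at an episode gives the exact effect of changing any one action. A *pass* at $y\in\mathbb R^T$ returns $g(y)$ and $\nabla g(y)$.

A *method* receives $x$, makes at most $m$ passes, and outputs $h\in\mathbb R^T$. It may be randomized and adaptive, and its other computation is unrestricted. Its error is

$$
\mathrm{Err}=\mathrm E\sum_{t=1}^T\big(h_t-d_t(x)\big)^2,
$$

averaged over $x$ and the method's randomness. The method is *$\varepsilon$-accurate* if $\mathrm{Err}\le\varepsilon^2I(f)$ for every $f$ and every perfect predictor. Let $m^*(T,\varepsilon)$ be the least $m$ for which such a method exists. Since $\mathrm E|d|^2=\mathrm{Var}f\le I(f)$, lower bounds on $m^*$ also hold for error relative to the variance of the return.

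**Equal Sharing Is Hard to Beat.** For $g=f$ and baseline zero, integrated gradients shares every interaction equally:

$$
h_t=x_t\int_0^1\partial_tf(ux)\,du=\sum_{S\ni t}\frac{f_S(x)}{|S|},\qquad
\mathrm{Err}=\sum_{S\neq\emptyset}\Big(1-\frac1{|S|}\Big)\|f_S\|^2\le\frac14I(f). \tag{3}
$$

This rule ignores temporal order. The next theorem says that $o(\log^2T)$ passes cannot improve its worst-case constant.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For $T\ge2$ and every method with $m\ge1$ passes, some nonzero multilinear quadratic form $f$, with predictor $g=f$, satisfies*

$$
\mathrm{Err}\ \ge\ \Big(\frac14-\frac{C\sqrt m}{\log T}\Big)I(f).
$$

The proof is in Appendix A1.2.

**Higher Accuracy Raises the Exponent.** One might try to save passes by first training a critic. We therefore also consider methods that make *training passes* before $x$ is drawn. These can simulate the observation of sampled episodes and their returns.

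One might also care only about interactions of low order. Write $f_{\le\omega}=\sum_{|S|\le\omega}f_S$. A method is *$\varepsilon$-accurate to order $\omega$* if it always satisfies

$$
\mathrm{Err}\le\varepsilon^2I(f_{\le\omega})+I(f-f_{\le\omega}).
$$

Such a method may neglect higher interactions, but may not amplify them.

**Theorem 2.** *In each of the following cases, the bound holds for some $c_0>0$ independent of $T$ and all large $T$.*

*(I) Let $r\ge1$ be an integer and $\varepsilon\le1/(8r)$. Every $\varepsilon$-accurate method needs $m\ge c_0(\log T)^{2r+2}$, even after $T^{6r^2-2}$ training passes.*

*(II) Let $\omega\ge2$ be an integer and $\varepsilon<2^{1-\omega}/\sqrt\omega$. Every method that is $\varepsilon$-accurate to order $\omega$ needs $m\ge c_0(\log T)^{2\omega-2}$.*

The proof is in Appendices A1.3 and A1.4. The hard predictor reveals nothing extra between episodes. The end of A1.4 gives the same obstruction for multilinear predictors on $[-1,1]^T$, provided that gradients carry a fixed, arbitrarily small amount of noise.

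## 3 Return Decomposition by Dyadic Resampling

Let $b$ be the number of members of $S$ that come after $t\in S$. By (1), step $t$ should receive $f_S$ exactly when $b=0$. We replace this indicator by a polynomial in $b$ of degree at most $r$. For $|S|=s$, Lemma A4 shows that the least squared error of such a polynomial is

$$
\rho_r(s)=\prod_{i=0}^{r}\frac{s-1-i}{s+i}\ \le\ \frac{s}{e\,(r+1)^2}. \tag{4}
$$

The case $r=0$ is equal sharing. The method below realizes this polynomial approximately, for all $t$ and $S$ at once. Put $L=\lceil\log_2T\rceil$. Each pass has three parts.

**(I) Dyadic hits.** Each dyadic interval $B\subset\{1,\dots,2^L\}$ of length $1,2,\dots,2^{L-1}$ receives an independent Poisson number $N_B$ of hits, with mean $1/L$. An independent retention level $u\in(0,1]$ is also drawn.

**(II) Resampling.** Given these draws, each input $x_j$ is kept independently with probability $u(1-\eta)^{\sum_{B\ni j}N_B}$. The other inputs are redrawn. One pass is made at the resulting episode $y$.

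**(III) Weighting.** The future $\{t+1,\dots,2^L\}$ is the disjoint union of a family $\mathcal B_t$ of at most $L$ dyadic intervals. Let $N_t=\sum_{B\in\mathcal B_t}N_B$ and $\lambda_t=|\mathcal B_t|/L$. Define the Charlier polynomials $C_{t,i}$ and the weight $w_t$ by

$$
(1-z)^{N_t}e^{\lambda_tz}=\sum_{i\ge0}C_{t,i}\frac{z^i}{i!},\qquad
w_t=\sum_{i=0}^r\gamma_i(u)\Big(\frac L\eta\Big)^iC_{t,i}. \tag{5}
$$

The output $h_t$ is the average of $w_t\,D_tf(y)$ over $m$ independent repetitions. The number $\eta$, the law of $u$ and the functions $\gamma_i$ do not depend on $T$ or $f$. They are specified in Appendix A2.2.

**Theorem 3.** *For every integer $r\ge0$ and every $\delta>0$ there is a constant $C(r,\delta)$ such that, for $T\ge2$, at most $C(r,\delta)L^{2r}$ nonadaptive passes achieve the following.*

*(I) For binary inputs and every perfect predictor, dyadic resampling satisfies*

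$$
\mathrm{Err}\le\sum_{S\ne\emptyset}\big(\rho_r(|S|)+\delta|S|\big)\|f_S\|^2 .
$$

*(II) For independent standard Gaussian inputs and every Lipschitz $C^1$ return $f$, a variant using ordinary gradients of $f$ satisfies*

$$
\mathrm{Err}\le\Big(\frac1{e(r+1)^2}+\delta\Big)\mathrm E|\nabla f|^2 .
$$

The proof is in Appendix A2.

The rewards can also be made to sum exactly to the observed return. Set $h_0=f(x')$ for a fresh episode $x'$, and add a common constant to $h_1,\dots,h_T$ so that $\sum_{t=0}^Th_t=f(x)$. This changes only the component of $h-d$ along the all-ones vector, and it increases $\mathrm{Err}$ by at most $\mathrm{Var}(f)/T$.

The next theorem combines the two directions.

**Theorem 4.** *In the binary black-box model of Section 2, fix $\varepsilon>0$ and let $T$ be large. Constants may depend on $\varepsilon$ and $\omega$.*

*(I) If $\varepsilon>1/2$, then $m^*(T,\varepsilon)=O(1)$. If $1/3\le\varepsilon<1/2$, then $m^*(T,\varepsilon)=\Theta(\log^2T)$.*

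*(II) If $\varepsilon<1/2$, then*

$$
c_0(\log T)^{1/(4\varepsilon)}\ \le\ m^*(T,\varepsilon)\ \le\ C(\log T)^{5/(4\varepsilon)} .
$$

*For $\varepsilon\le1/8$, the lower bound also holds after $T^{1/(64\varepsilon^2)}$ training passes.*

*(III) If $\omega\ge2$ and $\varepsilon<2^{1-\omega}/\sqrt\omega$, then $\Theta\big((\log T)^{2\omega-2}\big)$ passes are necessary and sufficient for $\varepsilon$-accuracy to order $\omega$.*

The proof is in Appendix A3.

## 4 Examples

**Additive Returns.** Let $f(y)=\sum_t\theta_ty_t$. One backward pass gives the optimal decomposition. Suppose instead that only values of $f$ are available, and draw the $\theta_t$ as independent standard Gaussians. By Lemma A1, $m$ evaluations leave an expected error of at least $T-m$. Forward evaluation therefore needs $m\ge(1-\varepsilon^2)T$. The polylogarithmic cost in Theorem 3 is due to gradients.

**Pairwise Interactions.** Let $f(y)=\frac12y^\top Ay$ with $A$ symmetric and zero on the diagonal. A pass is a product with $A$, and $I(f)=\|A\|_F^2$. The optimal reward is $d_t=x_t(A_<x)_t$, where $A_<$ is the lower triangular part of $A$. Theorems 1 and 3 thus settle a problem in linear algebra. For fixed $0<\varepsilon<1/2$ and a random sign vector $x$, approximating $A_<x$ to root mean square error $\varepsilon\|A\|_F$ takes $\Theta(\log^2T)$ products with $A$.

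## 5 Discussion and Conclusion

**Scope.** The lower bounds are worst-case statements about values and input gradients. They do not cover methods that inspect the predictor's weights, such as layer-wise relevance propagation. They concern the decomposition of an individual episode, as does the definition of optimality in [1]. They are not lower bounds for learning a policy, where errors can average out across episodes.

**Open constants.** The two exponents in Theorem 4(II) differ by a factor of five. The constants $C(r,\delta)$ are not optimized, and we make no claim of practical efficiency.

**Conclusion.** With independent binary inputs and a perfect predictor, backward analysis can approximate the optimal return decomposition to any fixed accuracy in polylogarithmically many passes. Improving on the worst-case error of equal sharing takes order $\log^2T$ passes. Beyond that point, the exponent grows in proportion to $1/\varepsilon$.

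# Appendix

## A1 Lower Bounds

### A1.1 Adaptive Gaussian Observations

The following facts are standard in information-based complexity [16].

**Lemma A1.** *Let $\theta$ be a finite vector of independent centered Gaussians with variances $p_i>0$, and put $\|\varphi\|_p^2=\sum_i\varphi_i^2/p_i$. For a subspace $\mathcal K$ and a linear functional $\ell$, define*

$$
V_{\mathcal K}(\ell)=\max_{\varphi\in\mathcal K}\big(2\ell(\varphi)-\|\varphi\|_p^2\big).
$$

*(a) Suppose that a procedure with independent randomness observes a bounded number of adaptively chosen linear functionals of $\theta$, with common kernel $\mathcal K$. Given its randomness and observations, $\ell(\theta)$ has variance $V_{\mathcal K}(\ell)$.*

*(b) For $0\ne\varphi\in\mathcal K$, we have $V_{\mathcal K}(\ell)\ge\ell(\varphi)^2/\|\varphi\|_p^2$.*

*(c) Let $\mathcal K'\subset\mathcal K$ have codimension at most $m$. If the $\ell_c(\theta)$ are uncorrelated with variances at most $v$, then $\sum_cV_{\mathcal K'}(\ell_c)\ge\sum_cV_{\mathcal K}(\ell_c)-mv$.*

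*Proof.* Rescale so that all $p_i=1$. Then $V_{\mathcal K}(\ell)$ is the squared length of the projection of $\ell$ onto $\mathcal K$, which gives (b).

Each observation reveals at most one new direction, and this direction is determined by the past. By induction, the component of $\theta$ in the current kernel is conditionally standard Gaussian. This gives (a).

In (c), the vectors $\ell_c$ are orthogonal, so $\sum_c\langle\ell_c,z\rangle^2\le v$ for every unit vector $z$. Sum over an orthonormal basis of the orthogonal complement of $\mathcal K'$ in $\mathcal K$. □

Below, the episode $x$ is part of the independent randomness. The conditional mean squared error of any estimate is at least the conditional variance.

### A1.2 Proof of Theorem 1

Let $f(y)=\sum\theta_{ij}y_iy_j$, where the sum is over unordered pairs with $i-j$ odd. The $\theta_{ij}$ are independent centered Gaussians with variances

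$$
p_{ij}=\frac1{|i-j|}+\frac{\sqrt m}T .
$$

Let $M$ be the sum of $1/|i-j|$ over these pairs. Then $M=\Theta(T\log T)$ and

$$
2M\le\mathrm EI(f)\le2M+T\sqrt m/2 .
$$

Condition on $x$. The law of $\theta$ is invariant under sign changes, so we may assume $x=(1,\dots,1)$. The target at step $t$ is then $\ell_t(\theta)=\sum_{j<t}\theta_{tj}$.

Split each query into its odd-indexed and even-indexed parts. Let $P$ be the orthogonal projection onto the span of these at most $2m$ vectors. It preserves both parity classes.

For vectors $\alpha,\beta$ supported on opposite classes, let $\alpha\odot\beta$ be the coefficient array of the form $\langle\alpha,y\rangle\langle\beta,y\rangle$. Its Euclidean norm is $|\alpha||\beta|$. Let $e_t$ be the $t$-th unit vector. Put $b_t(j)=1/(t-j)$ for $t-j$ odd, and $b_t(j)=0$ otherwise. The form

$$
\varphi_t=\tfrac12\,(e_t-Pe_t)\odot(b_t-Pb_t)
$$

has zero value and zero gradient at every query. It therefore lies in the kernel of the observations.

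Write $\varphi_t=\frac12e_t\odot b_t+R_t$. The matrix with columns $b_t$ consists of two off-diagonal blocks of the matrix $\big(1/(t-j)\big)_{j\ne t}$. By Hilbert's inequality its operator norm is at most $\pi$. Hence

$$
|R_t|\le\tfrac12\big(\pi|Pe_t|+|Pb_t|\big),\qquad\sum_t|R_t|^2\le2\pi^2m .
$$

The main terms satisfy $\sum_t\ell_t(e_t\odot b_t)=M$ and $\sum_t\|e_t\odot b_t\|_p^2\le2M$. Since $p_{tj}\ge|b_t(j)|$ and $p_{ij}\ge\sqrt m/T$, the remainders satisfy

$$
|\ell_t(R_t)|\le\sqrt T|R_t|,\qquad
|\langle e_t\odot b_t,R_t\rangle_p|\le\sqrt T|R_t|,\qquad
\|R_t\|_p^2\le\frac{T|R_t|^2}{\sqrt m}.
$$

By Cauchy–Schwarz, for every choice of queries,

$$
\sum_t\big(2\ell_t(\varphi_t)-\|\varphi_t\|_p^2\big)\ge\frac M2-3\pi T\sqrt{2m}-2\pi^2T\sqrt m\ge\frac M2-34T\sqrt m .
$$

Lemma A1(a) now gives

$$
\mathrm E\,\mathrm{Err}\ge\frac14\mathrm EI(f)-35T\sqrt m\ge\Big(\frac14-\frac{35T\sqrt m}{2M}\Big)\mathrm EI(f).
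$$

Some nonzero $f$ therefore satisfies the claimed inequality. □

### A1.3 Polynomials with Small Gradients Everywhere

Call $\psi:\{-1,1\}^k\to\mathbb R$ an *$r$-witness of value $a>0$* if

$$
\sum_s|\psi(s)|=1,\qquad\psi(-1,\dots,-1)=a,\qquad\sum_s\psi(s)s^A=0\quad\text{for }|A|\le r .
$$

**Lemma A2.** *For every $k\ge1$ there is a $(k-1)$-witness of value $2^{-k}$. For $r\ge1$ and $k=6r^2$ there is an $r$-witness of value at least $1/3$.*

*Proof.* For the first claim, take $\psi(s)=2^{-k}\prod_i(-s_i)$.

For the second, we follow Nisan and Szegedy [17]. Let $a$ be the least uniform error with which a polynomial of degree at most $r$ approximates the indicator of $(-1,\dots,-1)$. By linear programming duality, it suffices to show $a\ge1/3$.

Symmetrization gives a univariate $p$ of degree at most $r$ with $|p(0)-1|\le a$ and $|p(b)|\le a$ for $b=1,\dots,k$. Let $G=\max_{[0,k]}|p'|$. Then $G\ge1-2a$, and $|p-\frac12|\le\frac12+a+\frac G2$ on $[0,k]$. Markov's polynomial inequality gives $G\le\frac{r^2}k(1+2a+G)$. Thus $5(1-2a)\le5G\le1+2a$, so $a\ge1/3$. □

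Fix an $r$-witness $\psi$ on $k$ bits. For large $T$, define

$$
N=\Big\lfloor\frac T{3(k+1)}\Big\rfloor,\qquad N_0=\big\lfloor N^{1-1/(2k)}\big\rfloor,\qquad
H=\sum_{N_0<j\le N}\frac1j\sim\frac{\ln T}{2k}.
$$

Let $J=\{j\in\mathbb Z:N_0<|j|\le N\}$ and $\mu_j=1/(H|j|)$. The $\mu_j$ sum to one over each sign.

Divide the first $3N(k+1)$ time steps into $3N$ consecutive cells of length $k+1$. Write $(c,i)$ for slot $i\in\{0,\dots,k\}$ of cell $c$. For a *center* $c\in\{N+1,\dots,2N\}$ and $\mathbf j\in J^k$, set

$$
S(c,\mathbf j)=\{(c,0),(c+j_1,1),\dots,(c+j_k,k)\},\qquad\mu_{\mathbf j}=\prod_i\mu_{j_i}.
$$

These sets are distinct. The last member of $S(c,\mathbf j)$ is $(c,0)$ exactly when all $j_i$ are negative. Define the multilinear polynomial

$$
\Phi_c(y)=\sum_{\mathbf j\in J^k}\psi(\operatorname{sgn}\mathbf j)\,\mu_{\mathbf j}\,y^{S(c,\mathbf j)} .
$$

The next lemma says that, on average over the centers, every point has a small gradient.

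**Lemma A3.** *For large $T$ and every $y\in[-1,1]^T$,*

$$
\frac1N\sum_c|\nabla\Phi_c(y)|^2\le C(k,r)\,H^{-2r-2}. \tag{A1}
$$

*For $y$ uniform on $\{-1,1\}^T$, we also have $\mathrm E\,\Phi_c(y)^2\le N_0^{-k}$.*

*Proof.* For a center $c$, put

$$
u_i=\frac1{2H}\sum_{j\in J}\frac{y_{(c+j,i)}}{|j|},\qquad
v_i=\frac1{2H}\sum_{j\in J}\frac{y_{(c+j,i)}}{j},\qquad M_c=\max_i|v_i| .
$$

All these numbers have modulus at most one. We have $\Phi_c(y)=y_{(c,0)}\Psi(u,v)$, where

$$
\Psi(u,v)=\sum_s\psi(s)\prod_{i=1}^k(u_i+s_iv_i)=\sum_{|A|>r}\Big(\sum_s\psi(s)s^A\Big)v^Au^{A^c}.
$$

Thus $|\Psi|\le2^kM_c^{r+1}$, and every first partial derivative of $\Psi$ has modulus at most $2^kM_c^r$. Since $\sum_j\mu_j^2\le4/H^2$, the chain rule gives

$$
|\nabla\Phi_c(y)|^2\le4^k\big(M_c^{2r+2}+4kH^{-2}M_c^{2r}\big). \tag{A2}
$$

We use the theorem of M. Riesz [18]: for $1<p<\infty$, convolution with the kernel $1/j$, $j\neq0$, has finite norm $C_p$ on $\ell^p(\mathbb Z)$.

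Its truncation to $|j|\le n$ has norm at most $C_p+2$. Indeed, by positivity of the Fejér kernel, $(1-|j|/n)_+/j$ is an average of the kernels $e^{\mathrm ij\vartheta}/j$, each of norm $C_p$. The remaining kernel, $\operatorname{sgn}(j)/n$ on $|j|\le n$, has $\ell^1$ norm $2$.

As a function of $c$, the quantity $2Hv_i$ is the difference of two such truncations. They are applied to a sequence with $3N$ entries of modulus at most one. Therefore

$$
\frac1N\sum_cM_c^p\le3k\Big(\frac{C_p+2}H\Big)^p .
$$

Use this in (A2) with $p=2r+2$ and, if $r\ge1$, with $p=2r$. This proves (A1).

Finally, by orthogonality of monomials and $H\ge1$,

$$
\mathrm E\,\Phi_c^2\le\sum_s\psi(s)^2\Big(\sum_{j>N_0}j^{-2}\Big)^k\le N_0^{-k}.\qquad\square
$$

### A1.4 Proof of Theorem 2

Fix an $r$-witness of value $a$ on $k$ bits, and fix $\sigma>0$. Consider a method with $n\le T^{k-2}$ training passes and $m$ later passes.

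**The random return.** Let $f=F+Z$ with independent parts. The first is

$$
F(y)=\sum_{c,\mathbf j}\theta_{c,\mathbf j}\,y^{S(c,\mathbf j)},\qquad
\theta_{c,\mathbf j}\sim\mathcal N\Big(0,\frac{|\psi(\operatorname{sgn}\mathbf j)|\,\mu_{\mathbf j}}N\Big),
$$

with independent coefficients. We omit those of variance zero. The variances sum to one.

The values $Z(z)$ at the vertices $z\in\{-1,1\}^T$ are independent $\mathcal N(0,\tau^2)$, with $\tau^2=4\sigma^2/T$. Writing $d^Z$ for the decomposition (1) of $Z$, we have

$$
\mathrm EI(F)=k+1,\qquad\mathrm EI(Z)=T\tau^2/2=2\sigma^2,\qquad\mathrm E|d^Z|^2\le\tau^2 . \tag{A3}
$$

**The predictor.** Let $\chi$ be smooth, equal to one near zero, and compactly supported in $(-1,1)^T$. Then

$$
g(y)=\sum_{z\in\{-1,1\}^T}\chi(y-z)\big(f(z)+\langle\nabla f(z),y-z\rangle\big)
$$

is a perfect predictor. The *star* of a vertex consists of that vertex and its $T$ neighbors. A pass at $y$ is determined by the values of $f$ on the star of $\operatorname{sgn}y$, with ties broken arbitrarily. We give the method all these values.

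Let $U$ be the set of vertices revealed in training. It has at most $n(T+1)$ elements and is independent of $x$. Let $y_1,\dots,y_m$ be the vertices whose stars are revealed later. For each revealed vertex $z\notin U$, let $q(z)$ be the index of the first of these stars that contains it.

**The targets.** Let $\ell_c$ be the optimal reward of $F$ at step $(c,0)$:

$$
\ell_c(F,Z)=\sum_{\mathbf j:\ \text{all }j_i<0}\theta_{c,\mathbf j}\,x^{S(c,\mathbf j)} .
$$

Given $x$, these are independent with variance $a/N\le1/N$.

Let $\mathcal K$ be the common kernel of the following functionals:

- $F(z)+Z(z)$, for $z\in U$;
- $F(z)+Z(z)-F(y_{q(z)})$, for the other revealed vertices $z$.

Imposing the $m$ further conditions $F(y_q)=0$ gives a subspace of the kernel of the observations. By Lemma A1(a) and (c), the conditional variances of the $\ell_c$ sum to at least

$$
\sum_cV_{\mathcal K}(\ell_c)-m/N . \tag{A4}
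$$

**A perturbation that is hard to detect.** Let $\varphi_c(y)=\Phi_c(x\circ y)$, where $\circ$ is the entrywise product. Viewed as a value of $F$, it satisfies

$$
\ell_c(\varphi_c)=a,\qquad\|\varphi_c\|_p^2=N\sum_{\mathbf j}|\psi(\operatorname{sgn}\mathbf j)|\,\mu_{\mathbf j}=N .
$$

Define $\zeta_c(z)=-\varphi_c(z)$ on $U$. Define $\zeta_c(z)=\varphi_c(y_{q(z)})-\varphi_c(z)$ on the other revealed vertices, and $\zeta_c=0$ elsewhere. Then $(\varphi_c,\zeta_c)\in\mathcal K$.

Flipping one coordinate changes a multilinear polynomial by twice the corresponding partial derivative, up to sign. Hence

$$
\|(\varphi_c,\zeta_c)\|_p^2\le N+\frac1{\tau^2}\Big(\sum_{z\in U}\Phi_c(x\circ z)^2+4\sum_{q=1}^m|\nabla\Phi_c(x\circ y_q)|^2\Big).
$$

Average over $c$ and take expectations. Since $U$ is independent of $x$, Lemma A3 bounds the first sum by $n(T+1)N_0^{-k}=O(T^{-1/2})$. Inequality (A1) bounds the second sum for any choice of the $y_q$.

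Now apply Lemma A1(b) and Jensen's inequality to (A4). Since $T/N$ is bounded, we obtain

$$
\mathrm E\sum_c\big(h_{(c,0)}-\ell_c\big)^2\ \ge\ \frac{a^2}{1+C(k,r)\,\sigma^{-2}\big(T^{-1/2}+mH^{-2r-2}\big)}-\frac mN . \tag{A5}
$$

By (A3) and the triangle inequality, $\sqrt{\mathrm E\,\mathrm{Err}}$ is at least the square root of the left side minus $\tau$. Also $\tau\to0$. Consequently, for every $0<b<a$ there is $c_0>0$ such that, for large $T$,

$$
m\le c_0(\log T)^{2r+2}\quad\Longrightarrow\quad\mathrm E\,\mathrm{Err}\ge b^2 . \tag{A6}
$$

**Part (I).** Take $k=6r^2$ and $a\ge1/3$ from Lemma A2. By (A3), an $\varepsilon$-accurate method has

$$
\mathrm E\,\mathrm{Err}\le\varepsilon^2(6r^2+1+2\sigma^2)\le\tfrac7{64}+2\sigma^2 .
$$

For small $\sigma$ this is below $1/9$. Apply (A6) with $b$ close to $1/3$.

**Part (II).** Take $k=\omega-1$, $r=\omega-2$ and $a=2^{1-\omega}$. Accuracy to order $\omega$ gives $\mathrm E\,\mathrm{Err}\le\varepsilon^2\omega+2\sigma^2$. For small $\sigma$ this is below $a^2$. Apply (A6) with $b$ close to $a$. □

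**Multilinear predictors with noisy gradients.** Take $g=f=F$, allow no training, and restrict passes to $[-1,1]^T$. Suppose that values are exact and each gradient coordinate carries fresh $\mathcal N(0,\sigma^2/T)$ noise. The noise variables then replace $Z$. Let $\mathcal K$ be the kernel of the noisy gradient observations, and cancel $\nabla\varphi_c(y_q)$ by the noise of pass $q$. This perturbation has squared norm

$$
N+\frac T{\sigma^2}\sum_q|\nabla\Phi_c(x\circ y_q)|^2 .
$$

Since (A1) holds on the whole solid cube, (A5) and (A6) hold in this model too.

## A2 Upper Bounds

### A2.1 The Sharing Polynomial

**Lemma A4.** *For integers $s\ge1$ and $r\ge0$,*

$$
\min_{\deg P\le r}\ \sum_{b=0}^{s-1}\big(P(b)-\mathbf 1\{b=0\}\big)^2=\rho_r(s)\le\frac s{e(r+1)^2}.
$$

*Proof.* For $r\ge s-1$, the minimum and $\rho_r(s)$ both vanish. Let $r\le s-2$. The discrete Chebyshev polynomials $p_i$, orthonormal for counting measure on $\{0,\dots,s-1\}$, satisfy [19, Section 2.8]

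$$
p_i(0)^2=\frac{(2i+1)\,(s-1)!^2}{(s-1-i)!\,(s+i)!}=\rho_{i-1}(s)-\rho_i(s),
$$

where $\rho_{-1}=1$. The minimum is $1-\sum_{i\le r}p_i(0)^2=\rho_r(s)$.

The $i$-th factor in (4) equals $(1-z)/(1+z)$ with $z=(2i+1)/(2s-1)$. It is at most $e^{-2z}\le e^{-(2i+1)/s}$. Hence $\rho_r(s)\le e^{-(r+1)^2/s}$. The claim follows from $e^{-v}\le1/(ev)$ for $v>0$. □

### A2.2 Proof of Theorem 3(I)

**Parameters.** Let $s_0=\lceil8/\delta\rceil$. For $s\le s_0$, let $P_s$ be a minimizer in Lemma A4. Let $u$ be uniform on $\{\xi/s_0,2\xi/s_0,\dots,\xi\}$, where $\xi\in(0,1)$. Define

$$
\alpha_i(s)=\mathrm E[\gamma_i(u)\,u^s].
$$

We choose the $\gamma_i$ so that $\sum_i\alpha_i(s)b^i=P_s(b)$ for $1\le s\le s_0$. For each $i$ this is an invertible Vandermonde system. Its solution satisfies $|\gamma_i|\le C\xi^{-s_0}$, with $C$ independent of $\xi$.

Hence $|\alpha_i(s)|\le C\xi^{s-s_0}$ for $s>s_0$. We fix $\xi$ so small that

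$$
\sum_{i=0}^r|\alpha_i(s)|\,s^i\le\sqrt{\delta/8}\qquad\text{for all }s>s_0 . \tag{A7}
$$

The number $\eta\in(0,1)$ is fixed below.

**Mean.** Let $K$ be the set of kept positions. Averaging over the redrawn inputs turns $f_S(y)$ into $\mathbf 1\{S\subset K\}f_S(x)$. Therefore

$$
\mathrm E[h_t\mid x]=\sum_{S\ni t}A_t(S)f_S(x),\qquad A_t(S)=\mathrm E\big[w_t\mathbf 1\{S\subset K\}\big].
$$

Fix $S$ with $|S|=s$, and put $\nu_B=1-(1-\eta)^{|S\cap B|}$. Given $u$ and the hits, the event $S\subset K$ has probability $u^s\prod_B(1-\nu_B)^{N_B}$. The Poisson generating function gives

$$
\mathrm E\Big[(1-z)^{N_t}e^{\lambda_tz}\prod_B(1-\nu_B)^{N_B}\Big]=W\,e^{z\eta\beta_t/L},
$$

where

$$
W=\exp\Big(-\frac1L\sum_B\nu_B\Big),\qquad\beta_t=\frac1\eta\sum_{B\in\mathcal B_t}\nu_B .
$$

Comparing coefficients of $z$ and using (5), we find

$$
A_t(S)=W\sum_{i=0}^r\alpha_i(s)\,\beta_t^i . \tag{A8}
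$$

Every position lies in exactly $L$ intervals, so $\max(0,1-\eta s)\le W\le1$. Let $b_t$ count the members of $S$ after $t$. Since $\eta j-\eta^2j^2/2\le1-(1-\eta)^j\le\eta j$ for integers $j\ge0$,

$$
\max(0,\ b_t-\eta s^2/2)\le\beta_t\le b_t .
$$

**Bias.** By orthogonality of the $f_S$,

$$
\mathrm E\sum_t\big(\mathrm E[h_t\mid x]-d_t\big)^2=\sum_{S\ne\emptyset}\|f_S\|^2\sum_{t\in S}\big(A_t(S)-\mathbf 1\{b_t=0\}\big)^2 .
$$

If $s>s_0$, then (A7) and (A8) bound the inner sum by $2s\cdot\delta/8+2\le\delta s/2$.

If $s\le s_0$, then $A_t(S)=WP_s(\beta_t)$. As $\eta\to0$, this tends to $P_s(b_t)$ uniformly in $S$, $t$ and $T$. As $t$ runs through $S$, the count $b_t$ runs through $0,\dots,s-1$. We can therefore fix $\eta=\eta(r,\delta)$ so that the inner sum is at most $\rho_r(s)+\delta/2$.

**Variance.** The generating function in (5) satisfies

$$
\mathrm E\big[(1-z)^{N_t}e^{\lambda_tz}\,(1-z')^{N_t}e^{\lambda_tz'}\big]=e^{\lambda_tzz'} .
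$$

Thus $\mathrm E\,C_{t,i}^2=i!\,\lambda_t^i\le i!$, and $\mathrm Ew_t^2\le C'L^{2r}$ for some $C'=C'(r,\delta)$.

When $x$ is averaged out, $y$ is uniform and independent of the weights. The total variance of the average over $m$ repetitions is therefore at most

$$
\frac1m\sum_t\mathrm Ew_t^2\ \mathrm E(D_tf)^2\le\frac{C'L^{2r}}mI(f).
$$

Take $m=\lceil2C'L^{2r}/\delta\rceil$ and add the squared bias. □

### A2.3 Proof of Theorem 3(II)

Generate $y$ and the weights as before, now with Gaussian redraws. Mark each position independently with probability $\eta$. Draw $\vartheta_j$ uniformly from $[0,\pi/2]$ at marked positions, and set $\vartheta_j=0$ elsewhere.

With a fresh standard Gaussian vector $y'$, make the pass at the point $\tilde y_j=y_j\cos\vartheta_j+y_j'\sin\vartheta_j$. In place of $D_tf(y)$, use

$$
G_t=\mathbf 1\{t\text{ marked}\}\ \frac\pi{2\eta}\ \partial_tf(\tilde y)\,\big(y_t\sin\vartheta_t-y_t'\cos\vartheta_t\big).
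$$

The product of the last two factors is $-\partial f(\tilde y)/\partial\vartheta_t$. Integrating over $\vartheta_t$ gives

$$
\mathrm E[G_t\mid y]=\Big(\prod_{j\ne t}Q_j\Big)D_tf(y),
$$

where $Q_j$ averages over the random rotation of coordinate $j$. The operator $Q_j$ multiplies the Hermite polynomial of degree $i$ by $1-\eta+\eta\,\mathrm E\cos^i\vartheta$, with $\vartheta$ uniform on $[0,\pi/2]$. This factor lies in $[1-\eta,1]$, and it equals one for $i=0$.

Expand $f$ in products of Hermite polynomials. A term with support $S$ belongs to $d_{\max S}$. For $t\in S$, its coefficient in $\mathrm E[h_t\mid x]$ is (A8) times a number in $[\max(0,1-\eta s),1]$. For $t\notin S$, the coefficient is zero. The bias estimates of A2.2 therefore hold once $\eta$ is small enough.

With $x$ averaged out, and given the weights, marks and angles, $\tilde y$ and $y_t\sin\vartheta_t-y_t'\cos\vartheta_t$ are independent standard Gaussians. Hence

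$$
\mathrm E(w_tG_t)^2=\frac{\pi^2}{4\eta}\,\mathrm Ew_t^2\ \mathrm E(\partial_tf)^2 .
$$

The variance is thus at most $\frac\delta2\mathrm E|\nabla f|^2$ for $m=O(L^{2r})$.

Finally, the support of a Hermite term is no larger than its degree, so $\sum_S|S|\|f_S\|^2\le\mathrm E|\nabla f|^2$. Together with (4), this proves the claim. □

## A3 Proof of Theorem 4

**(I)** We have $\rho_0(s)/s=(s-1)/s^2\le1/4$. For $\varepsilon>1/2$, apply Theorem 3 with $r=0$ and $\delta=\varepsilon^2-1/4$. For $\varepsilon\ge1/3$, apply it with $r=1$, since $1/(4e)<1/9$. For $\varepsilon<1/2$, Theorem 1 gives $m^*=\Omega(\log^2T)$.

**(II)** For the upper bound, take $r=\lfloor1/(\sqrt e\,\varepsilon)\rfloor$. Then $\delta=\varepsilon^2-1/(e(r+1)^2)$ is positive, and $2r\le5/(4\varepsilon)$. Apply Theorem 3 and (4).

If $1/8<\varepsilon<1/2$, the lower bound follows from Theorem 1, because $1/(4\varepsilon)<2$. If $\varepsilon\le1/8$, apply Theorem 2(I) with $r=\lfloor1/(8\varepsilon)\rfloor$. Then $2r+2>1/(4\varepsilon)$. Also $r\ge1/(16\varepsilon)$, so $6r^2-2\ge4r^2\ge1/(64\varepsilon^2)$.

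**(III)** The lower bound is Theorem 2(II). For the upper bound, apply Theorem 3 with $r=\omega-1$ and $\delta=\varepsilon^2$. For $s\le\omega$ we have $\rho_r(s)=0$. For $s>\omega$ we have $\rho_r(s)+\delta s\le s/4+\varepsilon^2s\le s$. □

## A4 References

[1] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. arXiv:1806.07857, 2018 version.

[2] M. Sundararajan, A. Taly, and Q. Yan. Axiomatic attribution for deep networks. *ICML*, 2017.

[3] G. Owen. Multilinear extensions of games. *Management Science*, 18, 1972.

[4] C. Frye, C. Rowat, and I. Feige. Asymmetric Shapley values: Incorporating causal knowledge into model-agnostic explainability. *NeurIPS*, 2020.

[5] J. Michiels, A. Ismail, M. De Vos, and A. Sifrim. Causal integrated gradients: Scalable feature attribution along causal paths. arXiv:2610.22126, 2026.

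[6] M. Li, K.-Z. Lee, and E. Bareinboim. Counterfactual Shapley credit assignment. arXiv:2607.16999, 2026.

[7] B. Bilodeau, N. Jaques, P. W. Koh, and B. Kim. Impossibility theorems for feature attribution. arXiv:2212.11870, 2022.

[8] G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

[9] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. arXiv:1906.05736, 2019.

[10] C. Bekas, E. Kokiopoulou, and Y. Saad. An estimator for the diagonal of a matrix. *Applied Numerical Mathematics*, 57, 2007.

[11] T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson. Near-optimal hierarchical matrix approximation from matrix-vector products. arXiv:2407.04686, 2024.

[12] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

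[13] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

[14] Y. Shi and Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Information and Computation*, 9, 2009.

[15] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

[16] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[17] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[18] M. Riesz. Sur les fonctions conjuguées. *Mathematische Zeitschrift*, 27, 1928.

[19] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.
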